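\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools,natbib,hyperref}
\usepackage[title]{appendix}
\newcommand{\independent}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\title{Hidden Dependence and the Brockwell Transform---From the Tail of the Randomizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Brockwell transform $Z=(1-U)F(X-)+UF(X)$ standardizes a variable $X$ before it is tested for independence. \citet{wang} allowed the randomizer $U$ to exceed $1$, and showed that no dependence is lost if $U>0$, $\Prob(U\le1)>0$ and the atoms of $X$ satisfy a well-ordering condition. We ask which tails a randomizer can have if it does hide dependence. We answer this for randomizers that are unbounded above and whose positive part has a finite moment of some positive order. One of
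\[
\Prob(U>u)\asymp u^{-\alpha}(\log u)^r,\quad \Prob(U>u)\asymp u^re^{-\beta u},\quad \E U_+^n\asymp n!\,n^rB^ne^{\kappa n^2}
\]
must hold, with $\alpha,\beta,\kappa,B>0$ and $r$ a nonnegative integer. Conversely, every choice of these parameters is realized by a randomizer in Wang's class that hides dependence. In particular, a randomizer with a normal, Poisson, stretched exponential or log-normal tail never hides dependence, whatever the law of $X$. The proof also gives a tail criterion for the identifiability of finite location-scale mixtures.
\end{abstract}

\section{Introduction}

Many tests of independence begin by passing each variable through its distribution function. For a variable $X$ whose distribution function $F$ has jumps, one uses the transform
\begin{equation}
Z\coloneqq(1-U)F(X-)+UF(X) \label{eq:Z}
\end{equation}
of \citet{brockwell}, where the \emph{randomizer} $U$ is independent of the variables under test. The procedure is sound only if $Z\independent Y$ implies $X\independent Y$.

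\citet{cai} use this implication for uniform $U$. In that case $X$ is almost surely the quantile of $F$ at level $Z$ \citep{ruschendorf}, so nothing is lost; \citet{covington} extend this recovery to standard Borel spaces. The recovery argument needs only $0<U\le1$. \citet{wang} considered the larger class of randomizers whose distribution function $H$ satisfies $H(0)=0<H(1)$. We call these \emph{admissible}. An admissible randomizer can carry the mass of one atom into the jumps of other atoms, and then $X$ need not be a function of $Z$. Theorem~4 of \citet{wang} establishes the implication nonetheless, under a well-ordering condition that is used to list the atoms in increasing order.

We leave the atoms unrestricted and look at the randomizer instead. Say that $H$ \emph{conceals at} $F$ if there are $X\sim F$ and a random map $Y$, with $U\independent(X,Y)$, such that $Z\independent Y$ although $X$ and $Y$ are dependent. Say that $H$ is \emph{faithful} if it conceals at no $F$. A randomizer that is unbounded above can throw each atom past all later ones, so one might expect such randomizers to be the least safe. \emph{Which tails can a concealing randomizer have?}

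Write $G\coloneqq1-H$ and $U_+\coloneqq\max\{U,0\}$. For $\alpha,\beta,\kappa,B>0$ and $r\in\mathbb N\coloneqq\{0,1,2,\dots\}$, define three classes of laws by
\begin{align*}
\mathcal P(\alpha,r)&:\quad G(u)\asymp u^{-\alpha}(\log u)^r &&(u\to\infty),\\
\mathcal E(\beta,r)&:\quad G(u)\asymp u^re^{-\beta u} &&(u\to\infty),\\
\mathcal L(\kappa,B,r)&:\quad \E U_+^n\asymp n!\,n^rB^ne^{\kappa n^2} &&(n\to\infty).
\end{align*}
We call these classes, and their members, \emph{exceptional}. Our main result, Theorem~\ref{thm:main}, shows that this is the exact list for randomizers that are unbounded above and satisfy $\E U_+^\epsilon<\infty$ for some $\epsilon>0$. Every such law outside the list is faithful, whether admissible or not. Every class in the list contains an admissible law that conceals, and also a faithful law with the same tail. Within this range of randomizers, the well-ordering condition can therefore be dropped for all non-exceptional tails, with no smoothness assumption on $H$.

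The question leads to the equation
\begin{equation}
\sum_j c_j\,G\Big(\frac{z-a_j}{p_j}\Big)=0\qquad\text{for all large }z, \label{eq:rel}
\end{equation}
which has appeared in two other settings. In the theory of mixtures, such relations are commonly excluded by showing that one term, or its transform, dominates the others \citep{teicher,yakowitz,holzmann}; see \citet{nguyen} for infinite Gaussian mixtures. We must also treat tails for which no term dominates. In the theory of equations with rescaling \citep{derfel,bogachev}, each of our three kinds of decay is familiar from particular equations. Power tails arise from random affine recursions \citep{kesten,goldie}, and exponential ones from difference equations. Decay like $\exp(-c(\log u-\log\log u)^2)$, which is that of the classes $\mathcal L$, occurs for the pantograph equation \citep{debruijn,kato}. What we add is that a tail function satisfying \eqref{eq:rel}, with coefficients of arbitrary signs, has no other possible behavior under the hypotheses of Theorem~\ref{thm:rel}, and that every behavior in the list is compatible with concealment.

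Throughout, $f\asymp g$ means that $f/g$ eventually lies between two positive constants, and $\I_S$ is the indicator of $S$. The letters $c,C$ without subscripts denote positive constants that may change from line to line.

\subsection{Roadmap and Sketches of Proofs}

Theorem~\ref{thm:rel} classifies the tails that solve \eqref{eq:rel}, and Theorem~\ref{thm:main} answers our question. Corollaries~\ref{cor:ind} and~\ref{cor:mix} give the consequences for independence and for mixtures. The argument has five steps.

\begin{enumerate}
\item[\textbf{Step 1.}] Only the atoms of $X$ can send $Z$ above $1$. Restricting Wang's integral equation to $z\ge1$ therefore gives \eqref{eq:rel}, where the intervals $(a_j,a_j+p_j]$ are the jumps of $F$ (Lemma~\ref{lem:red}). The jumps may have no leftmost member, but they always have a largest one. We sort them by size.

\item[\textbf{Step 2.}] If some moment of $U_+$ is infinite, \eqref{eq:rel} continues the Mellin transform of $G$ meromorphically past its abscissa of convergence. If some exponential moment is finite, it does the same for the Laplace transform. Lemma~\ref{lem:taub} turns a pole of order $r+1$ into the class $\mathcal P$ or $\mathcal E$. This is why $r$ is an integer.

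\item[\textbf{Step 3.}] In the remaining case, \eqref{eq:rel} gives a recurrence for the moments. Since moments are log-convex, the recurrence fixes them up to a bounded factor (Lemma~\ref{lem:rec}). This produces the class $\mathcal L$.

\item[\textbf{Step 4.}] For the converse, we find in each class a density satisfying a finite relation near infinity.

\item[\textbf{Step 5.}] Concealment also requires exact cancellation inside every jump. We obtain it by changing the density on a bounded set and repeating the finite configuration of jumps along a geometric progression, so that each copy is cancelled by the next smaller one (Lemma~\ref{lem:comp}).
\end{enumerate}

\section*{Acknowledgments}

Several ideas are borrowed. The reformulation of $Z\independent Y$ as a homogeneous integral equation is due to \citet{wang}. Lemma~\ref{lem:taub} is a local Tauberian theorem of the kind found in \citet{graham} and \citet{nakagawa}; we include a proof but claim no novelty for it. The proof of Lemma~\ref{lem:rec} combines log-convexity with the Newton polygon method for $q$-difference equations \citep{bezivin,ramis}.

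\section{Preliminary Lemmas}

The five lemmas of this section are proved in Appendices~\ref{app:red} to~\ref{app:comp}. The first connects concealment with linear relations.

\begin{lemma}\label{lem:red}
\begin{enumerate}
\item Suppose that $H$ conceals at $F$. Let $x_j$ be the atoms of $F$, and put $a_j\coloneqq F(x_j-)$ and $p_j\coloneqq F(x_j)-F(x_j-)$. Then \eqref{eq:rel} holds for all $z\ge1$, with real numbers $c_j$ that are not all zero and satisfy $|c_j|\le p_j$.
\item Let $H$ have density $h$. Let $I_j=(a_j,a_j+p_j]$ be disjoint nonempty subintervals of $(0,1]$, and let $(\phi_j)$ be a bounded family of reals, not all zero. Suppose that the $L^1$-convergent series
\[
f(z)\coloneqq\sum_j\phi_j\,h\Big(\frac{z-a_j}{p_j}\Big)
\]
has a bounded Borel version that vanishes on every $I_j$ and outside $(0,1]$. Then $H$ conceals at an $F$ whose atoms are the points $a_j+p_j$, and $Y$ can be taken to be a fair coin.
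\item If $H(0)=0$ and $G$ extends from $(0,\infty)$ to a bounded holomorphic function on the sector $\Sigma\coloneqq\{u\ne0:|\arg u|<\pi/4\}$, then $H$ is faithful.
\end{enumerate}
\end{lemma}

The next three lemmas concern asymptotics.

\begin{lemma}\label{lem:taub}
Let $T:[0,\infty)\to[0,1]$ be nonincreasing with limit $0$. Suppose that $L(s)\coloneqq\int_0^\infty e^{sx}T(x)\,dx$ has abscissa of convergence $\beta\in[0,\infty)$ and continues meromorphically to a neighborhood of $\beta$. Then $\beta>0$ and $T(x)\asymp x^re^{-\beta x}$ for some $r\in\mathbb N$.
\end{lemma}

\begin{lemma}\label{lem:rec}
Let $m_0,m_1,\dots$ be positive numbers such that $nm_n/m_{n-1}$ is nondecreasing and $\limsup m_n^{1/n}=\infty$. Let $0\in I\subseteq\{0,\dots,\ell\}$ and $0<\delta<1$. For $i\in I$, let
\[
d_i(n)=\pi_i\rho_i^n\big(1+O(\delta^n)\big),
\]
where $\pi_i\ne0$, $\rho_0=1$, and $0<\rho_i<1$ for $i\neq0$. Suppose that
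\begin{equation}
\Big|\sum_{i\in I}d_i(n)\,m_{n+i}\Big|\le C_1\max_{k<n}m_k\qquad(n\ge1). \label{eq:rec}
\end{equation}
Then $I\ne\{0\}$, and $m_n\asymp n^rB^ne^{\kappa n^2}$ for some $\kappa,B>0$ and $r\in\mathbb N$.
\end{lemma}

\begin{lemma}\label{lem:tail}
If $H\in\mathcal L(\kappa,B,r)$, then
\[
\log G(u)=-\frac{(\log u-\log\log u)^2}{4\kappa}+O(\log u)\qquad(u\to\infty).
\]
\end{lemma}

The last lemma turns a finite relation near infinity into concealment.

\begin{lemma}\label{lem:comp}
Let $h_0$ be a bounded, continuous, positive probability density on $(0,\infty)$. Suppose that
\begin{equation}
\sum_{j=1}^m\phi_j\,h_0\Big(\frac{z-a_j}{p_j}\Big)=0\qquad\text{for all large }z, \label{eq:dens}
\end{equation}
where the $\phi_j$ are real and not all zero, $p_j>0$, and the intervals $(a_j,a_j+p_j]$ are disjoint. Then there is an admissible $H$, with a bounded density equal to $h_0$ outside a bounded set, that conceals at an $F$ whose atoms form a decreasing sequence. The variable $Y$ can be taken to be a fair coin.
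\end{lemma}

\section{Main Result and its Corollaries}

\begin{theorem}\label{thm:rel}
Let $U$ be unbounded above, with tail function $G$. Suppose that \eqref{eq:rel} holds for a nonempty, at most countable family of distinct pairs $(a_j,p_j)\in\mathbb R\times(0,\infty)$ and nonzero reals $c_j$, where
\begin{itemize}
\item[(i)] $\sup_j|a_j|<\infty$, $\sum_j|c_j|<\infty$, and $\{j:p_j>t\}$ is finite for every $t>0$;
\item[(ii)] for some $\epsilon>0$, either $\E U_+^\epsilon<\infty$ or $\sum_j|c_j|p_j^{-\epsilon}<\infty$.
\end{itemize}
Then $H$ is exceptional. If $\max_jp_j$ is attained by only one index, then $H$ belongs to some $\mathcal P(\alpha,r)$.
\end{theorem}

\begin{proof}
After an increasing affine change of $z$, we may assume that $\max_jp_j=1$, that $0\le a_j\le A$ for some $A\ge1$, and that \eqref{eq:rel} holds for $z\ge A$. Only values of $G$ on $[0,\infty)$ are then involved, so we replace $U$ by $U_+$. Let $\nu_j$ be the law of $a_j+p_jU$. By \eqref{eq:rel}, the signed measure
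\[
\sigma\coloneqq\sum_jc_j\nu_j
\]
is concentrated on $[0,A]$. Its total variation is at most $C_0\coloneqq\sum_j|c_j|$.

Below, $p$ runs over the distinct values of the $p_j$, which have no positive accumulation point. For $k\in\mathbb N$, with $0^0=1$, put
\[
\gamma_k(p)\coloneqq\frac1{k!}\sum_{j:\,p_j=p}c_ja_j^k,\qquad\text{so that}\qquad\sum_p|\gamma_k(p)|\le\frac{C_0A^k}{k!}.
\]
For fixed $p$, the finitely many $a_j$ in this sum are distinct. By the Vandermonde determinant, for each $p$ some $\gamma_k(p)$ is nonzero. Finally, let
\[
\alpha\coloneqq\sup\{s\ge0:\E U^s<\infty\},\qquad\beta\coloneqq\sup\{s\ge0:\E e^{sU}<\infty\}.
\]

\medskip\noindent\textbf{Case (i): $\alpha<\infty$.}
The transform
\[
M(w)\coloneqq\int_1^\infty u^{w-1}G(u)\,du=\int_0^\infty e^{wx}G(e^x)\,dx
\]
has abscissa of convergence $\alpha$. We show that it is meromorphic near $\alpha$.

Let $\re s<\alpha$. Multiply \eqref{eq:rel} by $z^{s-1}$, integrate over $z>2A$, and put $y=z-a_j$ in the $j$th term. The bound $G(y/p_j)\le G(y)$ justifies termwise integration, and we obtain
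\begin{equation}
\sum_jc_j\int_{2A}^\infty(y+a_j)^{s-1}G(y/p_j)\,dy=-\sum_jc_j\int_{2A-a_j}^{2A}(y+a_j)^{s-1}G(y/p_j)\,dy. \label{eq:mellin}
\end{equation}
The right side is entire. Let $d$ be the least $k$ for which $\gamma_k$ is not identically zero. For $y\ge2A$, Taylor's formula gives
\[
(y+a_j)^{s-1}=\sum_{k=0}^d(s-1)\cdots(s-k)\frac{a_j^k}{k!}\,y^{s-1-k}+R_j(y,s).
\]
Here $R_j$ is entire in $s$, and $|R_j(y,s)|\le Cy^{\re s-d-2}$ uniformly in $j$ and locally uniformly in $s$. The remainders thus contribute to \eqref{eq:mellin} a function holomorphic for $\re s<\alpha+d+1$. The terms with $k<d$ cancel, because $\gamma_k\equiv0$. Writing $s=w+d$ and
\[
\Psi(w)\coloneqq\sum_p\gamma_d(p)\int_{2A}^\infty y^{w-1}G(y/p)\,dy\qquad(\re w<\alpha),
\]
we conclude that $w(w+1)\cdots(w+d-1)\Psi(w)$ continues holomorphically to $\re w<\alpha+1$. Hence $\Psi$ is meromorphic there.

By hypothesis (ii), there is a $\tau\le0$ with $\tau<\alpha$ and $\sum_j|c_j|p_j^\tau<\infty$: take $\tau=0$ if $\alpha>0$, and $\tau=-\epsilon$ otherwise. For $\tau<\re w<\alpha$,
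\[
\Psi(w)=M(w)\sum_p\gamma_d(p)p^w-\sum_p\gamma_d(p)\int_p^{2A}y^{w-1}G(y/p)\,dy.
\]
The last integral is at most $p^\tau\int_0^{2A}y^{\re w-\tau-1}dy$ in modulus, so both series are holomorphic for $\re w>\tau$. The first is not identically zero, since its term with the largest $p$ satisfying $\gamma_d(p)\ne0$ dominates as $w\to+\infty$. Therefore $M$ is meromorphic for $\tau<\re w<\alpha+1$. Lemma~\ref{lem:taub}, applied to $T(x)=G(e^x)$, gives $\alpha>0$ and $H\in\mathcal P(\alpha,r)$.

\medskip\noindent\textbf{Case (ii): $\beta>0$.}
For $\re s<\beta$, let
\[
\Phi(s)\coloneqq\E e^{sU}=1+s\int_0^\infty e^{sx}G(x)\,dx,\qquad\Theta(s)\coloneqq\sum_{j:\,p_j=1}c_je^{a_js}.
\]
Integrating $e^{sz}$ against $\sigma$ gives
\begin{equation}
\Theta(s)\Phi(s)=\int_{[0,A]}e^{sz}\,\sigma(dz)-\sum_{j:\,p_j<1}c_je^{a_js}\Phi(p_js). \label{eq:laplace}
\end{equation}
Choose $\eta\in(0,1)$ with $p_j\le\eta$ whenever $p_j<1$. The term of $\Theta$ with the largest $a_j$ dominates as $s\to+\infty$, so $|\Theta(s)|\ge c$ for all real $s\ge s_0$, where $s_0\ge1$.

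Suppose that $\beta=\infty$. Then \eqref{eq:laplace} gives $\Phi(s)\le Ce^{As}\Phi(\eta s)$, and hence $\log\Phi(s)\le Cs+\log\Phi(\eta s)$, for $s\ge s_0$. Iterating until the argument drops below $s_0$ yields $\log\Phi(s)=O(s)$. Since $\Phi(s)\ge e^{su}G(u)$, this forces $G(u)=0$ for large $u$, a contradiction.

Thus $\beta<\infty$. The right side of \eqref{eq:laplace} is holomorphic for $\re s<\beta/\eta$, so $\Phi$ is meromorphic near $\beta$. Lemma~\ref{lem:taub} gives $H\in\mathcal E(\beta,r)$.

\medskip\noindent\textbf{Case (iii): $\alpha=\infty$ and $\beta=0$.}
Put $m_n\coloneqq\E U^n/n!$. By the Cauchy--Schwarz inequality, $nm_n/m_{n-1}=\E U^n/\E U^{n-1}$ is nondecreasing. Since $\beta=0$, we have $\limsup m_n^{1/n}=\infty$. With $D_k(n)\coloneqq\sum_p\gamma_k(p)p^n$, the binomial theorem gives
\begin{equation}
\Big|\sum_{k=0}^nD_k(n-k)\,m_{n-k}\Big|=\frac1{n!}\Big|\int z^n\,\sigma(dz)\Big|\le\frac{C_0A^n}{n!}. \label{eq:moments}
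\end{equation}
Let $\ell$ be the least $k$ with $\gamma_k(1)\ne0$, and let $I$ be the set of $i\in\{0,\dots,\ell\}$ with $\gamma_{\ell-i}\not\equiv0$. For $i\in I$, let $\rho_i$ be the largest $p$ with $\gamma_{\ell-i}(p)\ne0$. Then $\rho_0=1$, while $\rho_i<1$ for $i\ne0$ by the choice of $\ell$. For some $\delta<1$,
\[
d_i(n)\coloneqq D_{\ell-i}(n+i)=\gamma_{\ell-i}(\rho_i)\,\rho_i^{n+i}\big(1+O(\delta^n)\big).
\]
Apply \eqref{eq:moments} with $n+\ell$ in place of $n$, and bound the terms with $k>\ell$ using $|D_k|\le C_0A^k/k!$. As $m_0=1$, this gives \eqref{eq:rec} with $C_1=2C_0e^A$. Lemma~\ref{lem:rec} gives $H\in\mathcal L(\kappa,B,r)$.

\medskip
Finally, suppose that only one $p_j$ equals $1$. In Case (ii), $\Theta$ would have no zeros and $\Phi$ would be holomorphic at $\beta$, whereas $H\in\mathcal E(\beta,r)$ implies $\Phi(s)\to\infty$ as $s\uparrow\beta$. In Case (iii) we would have $\ell=0$ and $I=\{0\}$, contrary to Lemma~\ref{lem:rec}. Only Case (i) remains.
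\end{proof}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item Let $U$ be a real randomizer that is unbounded above, and suppose that its law $H$ conceals at $F$. Let $p_j$ be the jump sizes of $F$, and assume that for some $\epsilon>0$
\begin{equation}
\E U_+^\epsilon<\infty\qquad\text{or}\qquad\sum_jp_j^{1-\epsilon}<\infty. \label{eq:hyp}
\end{equation}
Then $H$ is exceptional. If the $p_j$ are pairwise distinct, then $H$ belongs to some $\mathcal P(\alpha,r)$.
\item For all $\alpha,\beta,\kappa,B>0$ and $r\in\mathbb N$, each of $\mathcal P(\alpha,r)$, $\mathcal E(\beta,r)$ and $\mathcal L(\kappa,B,r)$ contains two admissible laws with bounded densities that agree outside a bounded set, of which one is faithful and the other conceals. The latter conceals at an $F$ whose atoms form a decreasing sequence, with $Y$ a fair coin.
\end{enumerate}
\end{theorem}

\begin{remark}
By Part 2, no class can be removed from Part 1, and in none of them does the tail alone determine faithfulness. We do not know whether \eqref{eq:hyp} can be omitted. The case left open is that of a randomizer with $\E U_+^\epsilon=\infty$ for all $\epsilon>0$, applied to an $F$ with $\sum_jp_j^{1-\epsilon}=\infty$ for all $\epsilon>0$.
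\end{remark}

\begin{proof}
For Part 1, take the relation given by Part 1 of Lemma~\ref{lem:red} and discard the indices with $c_j=0$. The $a_j$ are distinct points of $[0,1]$, $|c_j|\le p_j$, and $\sum_jp_j\le1$. Together with \eqref{eq:hyp}, this verifies the hypotheses of Theorem~\ref{thm:rel}.

For Part 2, it suffices to find in each class a density $h_0$ that satisfies the hypotheses of Lemma~\ref{lem:comp} and whose tail function extends boundedly and holomorphically to $\Sigma$. Its law is admissible, and is faithful by Part 3 of Lemma~\ref{lem:red}. Lemma~\ref{lem:comp} supplies the concealing law. That law lies in the same class, since a change on a bounded set preserves the tail and alters the $n$th moment by $O(C^n)$. We omit normalizing constants.

\medskip\noindent\textbf{Case (i): $\mathcal P(\alpha,r)$.}
Take $h_0(u)=(u+1)^{-\alpha-1}(\log(u+1))^r$ and $a_j=p_j=2^j$ for $1\le j\le r+2$. The intervals $(2^j,2^{j+1}]$ are disjoint. For large $z$, the $r+2$ functions
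\[
h_0\big((z-2^j)/2^j\big)=2^{j(\alpha+1)}z^{-\alpha-1}(\log z-j\log2)^r
\]
lie in a space of dimension $r+1$, so \eqref{eq:dens} holds. The tail function is $(u+1)^{-\alpha}$ times a polynomial of degree $r$ in $\log(u+1)$, which is bounded on $\Sigma$.

\medskip\noindent\textbf{Case (ii): $\mathcal E(\beta,r)$.}
Take $h_0(u)=u^re^{-\beta u}$ and the intervals $(j,j+1]$ for $1\le j\le r+2$. The same dimension count gives \eqref{eq:dens}. The tail function is $e^{-\beta u}$ times a polynomial of degree $r$, which is bounded on $\Sigma$.

\medskip\noindent\textbf{Case (iii): $\mathcal L(\kappa,B,r)$.}
Put $\theta\coloneqq e^{2\kappa}$ and $\lambda_k\coloneqq\theta^{-k}$ for $k\in\mathbb Z$. For a number $b>0$ to be chosen last, define
\[
w_0\coloneqq1,\qquad w_{k+1}\coloneqq b(1-e^{-\lambda_k})w_k,\qquad v(z)\coloneqq\sum_{k\ge0}(k+1)^rw_ke^{-\lambda_kz}.
\]
The product $\prod_{k\ge0}(1-e^{-\lambda_k})/\lambda_k$ converges to a positive number, so $w_k\asymp b^k\theta^{-k(k-1)/2}$. In particular, $v$ is entire.

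We first find a relation for $v$. The operator $(\Delta_ly)(z)\coloneqq b\,(y(z)-y(z+\lambda_l))$ multiplies $e^{-\lambda_kz}$ by $b(1-e^{-\lambda_{k+l}})$, which equals $w_{k+l+1}/w_{k+l}$ when $k+l\ge0$. For $0\le i\le r+1$, apply $\Delta_i\Delta_{i+1}\cdots\Delta_r$ (the identity if $i=r+1$) to the function
\[
z\mapsto v(\theta^iz)=\sum_{k\ge-i}(k+i+1)^rw_{k+i}e^{-\lambda_kz}.
\]
The factors telescope, and the result is
\[
v_i(z)=\sum_{k\ge-i}(k+i+1)^rw_{k+r+1}e^{-\lambda_kz}.
\]
In $\widetilde v\coloneqq\sum_{i=0}^{r+1}(-1)^i\binom{r+1}{i}v_i$, every coefficient with $k\ge0$ vanishes, being an $(r+1)$st difference of a polynomial of degree $r$. Thus $\widetilde v$ is a combination of the $r+1$ exponentials with $-r-1\le k\le-1$. Hence there are reals $e_0,\dots,e_{r+1}$, not all zero, with $\sum_le_l\,\widetilde v(z+l)=0$. Expanding and collecting terms gives
\begin{equation}
\sum_{i=0}^{r+1}\sum_{s\in S}\phi_{i,s}\,v\big(\theta^i(z+s)\big)=0, \label{eq:vrel}
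\end{equation}
where the finite set $S$ depends only on $\theta$ and $r$. The relation is nontrivial because $\phi_{r+1,l}=(-1)^{r+1}e_l$.

Next we make the intervals disjoint. Choose $t>0$ so that the numbers $a_{i,s}\coloneqq\theta^{-i}t-s$ are distinct; only finitely many $t$ fail. Then choose $N$ so large that the intervals $(a_{i,s},a_{i,s}+p_{i,s}]$, with $p_{i,s}\coloneqq\theta^{-i}/N$, are disjoint. Neither $t$ nor $N$ depends on $b$. Set $h_0(u)\coloneqq v(t+u/N)$ for $u>0$. For large $z$ we have $h_0((z-a_{i,s})/p_{i,s})=v(\theta^i(z+s))$, so \eqref{eq:vrel} gives \eqref{eq:dens}. Both $h_0$ and its tail function are series in the $e^{-\lambda_ku/N}$ with positive summable coefficients. They are therefore bounded and holomorphic for $\re u>0$.

It remains to compute the moments. Define $\mu$ by $\theta^\mu=b\theta^{3/2}$. Since $e^{-t}\le e^{-\lambda_kt}\le1$ for $k\ge0$,
\begin{align*}
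\int_0^\infty u^nh_0(u)\,du&\asymp n!\,N^n\sum_{k\ge0}(k+1)^rw_k\theta^{k(n+1)}\\
&\asymp n!\,N^n\theta^{(n+\mu)^2/2}\sum_{k\ge0}(k+1)^r\theta^{-(k-n-\mu)^2/2}\\
&\asymp n!\,n^r(Nb\theta^{3/2})^ne^{\kappa n^2}.
\end{align*}
Taking $b=B/(N\theta^{3/2})$ completes the proof.
\end{proof}

\begin{remark}
The transform of $-X$ with randomizer $1-U$ is $1-Z$. Hence Part 1 also applies to the lower tail of $U$. The remark after Theorem~4 of \citet{wang} passes to $-X$ in order to treat atoms listed in decreasing order. Since $1-U$ need not be admissible, that argument does not apply to the transform of $X$ itself, and Part 2 shows that the implication can then fail.
\end{remark}

\begin{corollary}\label{cor:ind}
Let $X,Y$ be real random variables with arbitrary laws, and let $U_X$, $U_Y$ and $(X,Y)$ be independent. Suppose that each of the two randomizers is unbounded above, is not exceptional, and satisfies $\E U_+^\epsilon<\infty$ for some $\epsilon>0$. Then the marginal Brockwell transforms satisfy
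\[
Z_X\independent Z_Y\iff X\independent Y.
\]
A randomizer with $G>0$ meets these assumptions in each of the following cases:
\begin{itemize}
\item[(i)] $-\log G(u)/u\to\infty$, as for normal and Poisson laws;
\item[(ii)] $-\log G(u)/u\to0$ and $-\log G(u)/(\log u)^2\to\infty$, as for stretched exponential laws;
\item[(iii)] $\log G(u)=-c(\log u)^2+O(\log u)$, as for log-normal laws;
\item[(iv)] $-\log G(u)/(\log u)^2\to0$ and $-\log G(u)/\log u\to\infty$;
\item[(v)] $G(u)\asymp u^\lambda e^{-\beta u}$ or $G(u)\asymp u^{-\alpha}(\log u)^\lambda$, with $\alpha,\beta>0$ and $\lambda\in\mathbb R\setminus\mathbb N$, as for gamma and negative binomial laws of non-integer shape.
\end{itemize}
\end{corollary}

\begin{proof}
If $X\independent Y$, then $(X,U_X)\independent(Y,U_Y)$, and so $Z_X\independent Z_Y$. Conversely, both randomizers are faithful by Theorem~\ref{thm:main}. Since $U_X\independent(X,Z_Y)$, the relation $Z_X\independent Z_Y$ gives $X\independent Z_Y$. Since $U_Y\independent(Y,X)$, this gives $X\independent Y$.

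The tails in (i)--(v) all satisfy the moment condition. Comparison with the definitions and with Lemma~\ref{lem:tail} shows that none is exceptional. For (iii), note that the expansion in Lemma~\ref{lem:tail} contains the term $\log u\,\log\log u/(2\kappa)$, which is not $O(\log u)$.
\end{proof}

\begin{corollary}\label{cor:mix}
If $U$ is unbounded above and its law is not exceptional, then the laws of $a+pU$, for $(a,p)\in\mathbb R\times(0,\infty)$, are linearly independent. In particular, their finite mixtures are identifiable. No moment condition is needed.
\end{corollary}

\begin{proof}
A nontrivial finite linear relation among these laws gives \eqref{eq:rel}. Hypotheses (i) and (ii) of Theorem~\ref{thm:rel} hold for every finite family.
\end{proof}

\begin{appendices}

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

\begin{proof}
\emph{Part 1.} Choose an event $W\in\sigma(Y)$ that is not independent of $X$, and write $\Prob(W\mid X)-\Prob(W)=\phi(X)$ with $|\phi|\le1$. Then $\phi(X)$ is not almost surely zero. Since $U\independent(X,Y)$, we have $\Prob(W\mid X,U)=\Prob(W\mid X)$. Hence $Z\independent Y$ gives
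\begin{equation}
\E\big[\phi(X)\I_{\{Z\in S\}}\big]=0\qquad\text{for every Borel set }S. \label{eq:null}
\end{equation}
Put $c_j\coloneqq p_j\phi(x_j)$. We have $Z=a_j+p_jU$ when $X=x_j$, and $Z=F(X)\le1$ when $X$ is not an atom. Taking $S=(z,\infty)$ with $z\ge1$ gives \eqref{eq:rel}.

Suppose that all $c_j$ vanish. Then $Z=F(X)$ wherever $\phi(X)\ne0$, so \eqref{eq:null} gives $\E[\phi(X)\I_{\{F(X)\le F(t)\}}]=0$ for every $t$. The event $\{F(X)\le F(t)\}$ differs from $\{X\le t\}$ by the null event $\{X>t,\ F(X)=F(t)\}$. Thus $\E[\phi(X)\I_{\{X\le t\}}]=0$ for every $t$, and $\phi(X)=0$ almost surely, a contradiction.

\emph{Part 2.} Let $K\coloneqq(0,1]\setminus\bigcup_jI_j$, and let $V$ be uniform on $(0,1]$. Put $X\coloneqq a_j+p_j$ if $V\in I_j$, and $X\coloneqq V$ if $V\in K$. Then $X$ is a nondecreasing function of $V$ whose level sets are the $I_j$ and the points of $K$. It follows that $Z=a_j+p_jU$ when $V\in I_j$, and $Z=V$ when $V\in K$.

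Define $\phi\coloneqq\phi_j$ on $I_j$ and $\phi\coloneqq-f$ on $K$, so that $\phi$ is bounded and $\phi(X)=\phi(V)$. For every Borel set $S$,
\[
\E\big[\phi(X)\I_{\{Z\in S\}}\big]=\sum_j\phi_j\int_Sh\Big(\frac{z-a_j}{p_j}\Big)dz-\int_{S\cap K}f(z)\,dz=0,
\]
because $f$ vanishes outside $K$. For small $\epsilon>0$, let $Y\in\{0,1\}$ satisfy $\Prob(Y=1\mid V)=\frac12+\epsilon\phi(X)$, with $U\independent(V,Y)$. Then $\Prob(Y=1,Z\in S)=\frac12\Prob(Z\in S)$, so $Y$ is a fair coin independent of $Z$. It is not independent of $X$, since some $\phi_j$ is nonzero.

\emph{Part 3.} By analyticity and $G(0+)=1$, the function $G$ is positive everywhere. Suppose that $H$ conceals at $F$, and keep the notation of Part 1. For an atom $x$, the function
\[
R_x(z)\coloneqq\sum_{j:\,x_j\le x}c_j\,G\Big(\frac{z-a_j}{p_j}\Big)
\]
is holomorphic on $F(x-)+\Sigma$, by uniform convergence. Almost surely, $Z$ falls in $(F(x-),F(x))$ only if $X$ is an atom $x_j\le x$. By \eqref{eq:null}, $R_x$ is constant on this interval, and hence on the sector. Letting $z\to+\infty$ shows that $R_x\equiv0$.

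The finite signed measure $\sum_jc_jG((2-a_j)/p_j)\,\delta_{x_j}$ therefore gives mass $R_x(2)=0$ to $(-\infty,x]$ for each atom $x$. The set of atoms strictly below $x$ is empty or is an increasing union of sets $\{x_j:x_j\le x'\}$ with $x'$ an atom, so it too has mass zero. Subtracting, we find that every $c_j$ vanishes. This contradicts Part 1.
\end{proof}

\section{Proof of Lemma~\ref{lem:taub}}\label{app:taub}

\begin{proof}
We use Landau's theorem: the Laplace transform of a nonnegative function has no holomorphic continuation to a neighborhood of its abscissa of convergence, when that is finite \citep[Chapter~II, Theorem~5b]{widder}. Thus $\beta$ is a pole of $L$, say of order $r+1$. Since $T(x)\to0$, we have $sL(s)\to0$ as $s\uparrow0$, so $\beta\ne0$.

Put $g(x)\coloneqq e^{\beta x}T(x)$. Let $Q$ be the real polynomial of degree $r$ for which $\int_0^\infty e^{-wx}Q(x)\,dx$ is the principal part of $L(\beta-w)$ at $w=0$. Its leading coefficient $q$ is positive, because $L>0$ on $(-\infty,\beta)$. Set $g$ and $Q$ equal to zero on $(-\infty,0)$. For some $\delta>0$, the function
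\[
J(w)\coloneqq\int e^{-wx}(g-Q)(x)\,dx\qquad(\re w>0)
\]
continues holomorphically to $|w|<2\delta$.

Choose $\psi(x)=\int\chi(\xi)e^{i\xi x}d\xi$, with $\chi$ smooth and supported in $[-\delta,\delta]$, such that $\psi\ge0$, $\psi(0)>0$ and $\int\psi=1$. A multiple of the squared modulus of the Fourier transform of a narrow nonnegative bump will do. For $\epsilon>0$, Fubini's theorem gives
\[
\int\psi(x-y)e^{-\epsilon y}(g-Q)(y)\,dy=\int\chi(\xi)e^{i\xi x}J(\epsilon+i\xi)\,d\xi.
\]
Let $\epsilon\downarrow0$, using monotone convergence for $g$ and dominated convergence for the other terms. The Riemann--Lebesgue lemma then yields
\[
(\psi*g)(x)=(\psi*Q)(x)+o(1)\sim qx^r\qquad(x\to\infty).
\]
Since $T$ is nonincreasing, $g(x-y)\ge e^{-\beta y}g(x)$ for $0\le y\le x$. Integrating against $\psi$ over $0\le y\le1$ shows that $g(x)\le C(\psi*g)(x)$ for $x\ge1$. Hence $g(x)\le C(1+|x|)^r$ for all $x$, which is the upper bound.

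By this bound and the rapid decay of $\psi$, we can fix $R$ with $\int_{|y|>R}\psi(y)g(x-y)\,dy\le qx^r/2$ for all $x\ge1$. For large $x$, it follows that
\[
qx^r/4\le\sup_{|y|\le R}g(x-y)\le e^{2\beta R}g(x-R),
\]
which is the lower bound.
\end{proof}

\section{Proof of Lemma~\ref{lem:rec}}\label{app:rec}

\begin{proof}
Put $x_n\coloneqq m_n/m_{n-1}$. Since $nx_n$ is nondecreasing,
\begin{equation}
x_k\le2x_n\qquad\text{whenever }k\le n\le2k. \label{eq:mono}
\end{equation}

\noindent\textbf{Step 1: $x_n$ grows at least geometrically.}
Fix $K>\max\{1,4C_1/|\pi_0|\}$. Call $n$ a \emph{record} if $m_nK^{-n}\ge m_kK^{-k}$ for all $k\le n$. There are infinitely many records, because $m_nK^{-n}$ is unbounded. At a large record $n$, the right side of \eqref{eq:rec} is at most $C_1m_n/K\le|\pi_0|m_n/4$, while $|d_0(n)|\ge|\pi_0|/2$. Hence
\[
\sum_{i\in I\setminus\{0\}}|d_i(n)|\,m_{n+i}\ge|\pi_0|m_n/4.
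\]
In particular, $I\ne\{0\}$ and $\ell\ge1$. With $\rho\coloneqq\max_{i\ne0}\rho_i<1$, we obtain $m_{n+i}\ge c\rho^{-n}m_n$ for some $1\le i\le\ell$.

Once $c\rho^{-n}>K^\ell$, this has two consequences. There is another record in $(n,n+\ell]$, and $x_k\ge(c\rho^{-n})^{1/\ell}$ for some $k\in(n,n+\ell]$. For every large $N$ there is thus a record in $(N-2\ell,N-\ell]$, and \eqref{eq:mono} gives $x_N\ge c\rho^{-N/\ell}$.

It follows that $\max_{k<n}m_k=m_{n-1}=O(\rho^{n/\ell}m_n)$ for large $n$. Put $t_i(n)\coloneqq\rho_i^nm_{n+i}$, so that $t_0(n)=m_n$. After enlarging $\delta<1$, \eqref{eq:rec} gives
\begin{equation}
\sum_{i\in I}\pi_it_i(n)=O\Big(\delta^n\max_{i\in I}t_i(n)\Big). \label{eq:balance}
\end{equation}

\noindent\textbf{Step 2: $x_n\asymp\theta^n$ for some $\theta>1$.}
By \eqref{eq:balance}, the two largest of the numbers $t_i(n)$ have bounded ratio for large $n$. Let their indices be $i<i'$, and put $\theta_n\coloneqq(\rho_i/\rho_{i'})^{1/(i'-i)}$. The $\theta_n$ range over a finite set, and
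\[
\big(x_{n+i+1}\cdots x_{n+i'}\big)^{1/(i'-i)}\asymp\theta_n^n.
\]
By \eqref{eq:mono}, the left side lies between $x_n/2$ and $2x_{n+\ell}$. Therefore
\begin{equation}
x_n\le C\theta_n^n\qquad\text{and}\qquad\theta_n^n\le Cx_{n+\ell}. \label{eq:sandwich}
\end{equation}
For $n+\ell\le n'\le n+2\ell$, inequalities \eqref{eq:mono} and \eqref{eq:sandwich} give $\theta_n^n\le C\theta_{n'}^n$. As there are only finitely many values, this forces $\theta_n\le\theta_{n'}$ when $n$ is large. Every integer at least $\ell$ is a sum of integers from $[\ell,2\ell]$, so $\theta_n\le\theta_{n'}$ for all large $n$ and all $n'\ge n+\ell$. Hence $\limsup\theta_n\le\liminf\theta_n$, and $\theta_n$ is eventually a constant $\theta$. By \eqref{eq:sandwich}, $x_n\asymp\theta^n$, and Step 1 shows that $\theta>1$.

\medskip\noindent\textbf{Step 3: the remaining factor.}
Write $\theta=e^{2\kappa}$ and $b_n\coloneqq m_ne^{-\kappa n^2}$. By Step 2, $b_{n+1}\asymp b_n$. Thus $\mathcal B(s)\coloneqq\sum_nb_ns^n$ has a radius of convergence $1/B\in(0,\infty)$. We have
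\[
t_i(n)=e^{\kappa n^2}(\rho_i\theta^i)^ne^{\kappa i^2}b_{n+i}.
\]
Let $I^\star$ be the set of $i\in I$ that maximize $\rho_i\theta^i$. After enlarging $\delta<1$ once more, \eqref{eq:balance} gives
\[
\sum_{i\in I^\star}\pi_ie^{\kappa i^2}b_{n+i}=O(\delta^nb_n).
\]
The left side is the coefficient of $s^{n+\ell}$ in $\Pi(s)\mathcal B(s)$, where $\Pi(s)\coloneqq\sum_{i\in I^\star}\pi_ie^{\kappa i^2}s^{\ell-i}$ is a nonzero polynomial. So $\Pi\mathcal B$ is holomorphic for $|s|<1/(\delta B)$, and $\mathcal B$ is meromorphic there with finitely many poles. At least one pole lies on the circle $|s|=1/B$. If $r+1$ is the highest order of a pole on that circle, subtracting the principal parts gives
\[
b_n=n^rB^n\Big(\sum_{l=1}^Le_l\,\omega_l^n+o(1)\Big),
\]
with $L\ge1$, nonzero $e_l$, and distinct $\omega_l$ of modulus one. This proves $b_n\le Cn^rB^n$.

The vector $(\sum_le_l\omega_l^{n+i})_{0\le i<L}$ is the image of $(e_l\omega_l^n)_{1\le l\le L}$ under a fixed invertible Vandermonde matrix. Its norm is therefore bounded below uniformly in $n$, and $\max_{0\le i<L}b_{n+i}\ge cn^rB^n$ for large $n$. Since $b_{n+1}\asymp b_n$, we conclude that $b_n\asymp n^rB^n$.
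\end{proof}

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

\begin{proof}
Let $M_n\coloneqq\E U_+^n$ and $R_n\coloneqq M_n/M_{n-1}\asymp ne^{2\kappa n}$. For large $u$, let $n$ be the least index with $R_n\ge4u$. Then $R_n\asymp R_{n+1}\asymp u$, so
\[
\log u=2\kappa n+\log n+O(1),\qquad n=\frac{\log u-\log\log u}{2\kappa}+O(1).
\]
We have $\E[U_+^n\I_{\{U\le u\}}]\le uM_{n-1}\le M_n/4$ and $\E[U_+^n\I_{\{U>4R_{n+1}\}}]\le M_n/4$. Together with Markov's inequality, these bounds give
\[
\tfrac12M_n(4R_{n+1})^{-n}\le G(u)\le M_nu^{-n}.
\]
Since $\log M_n=\kappa n^2+n\log n+O(n)$, it follows that
\[
\log G(u)=\log M_n-n\log u+O(n)=-\kappa n^2+O(n).
\]
Substituting the expression for $n$ gives the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

\begin{proof}
Discard the indices with $\phi_j=0$. After an increasing affine change of $z$, the intervals $I_j\coloneqq(a_j,a_j+p_j]$ lie in $(1,2]$. Put $g_j(u)\coloneqq a_j+p_ju$, and for a function $y$ on $\mathbb R$ define
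\[
(\Gamma y)(z)\coloneqq\sum_j\phi_j\,y\big(g_j^{-1}(z)\big).
\]
Label the intervals so that $I_1$ is the rightmost of the longest ones. We can then choose $T>1$ and $\delta>0$ such that, for all $u\ge T$,
\begin{equation}
g_j(u)>2\quad\text{for all }j,\qquad g_1(u)\ge g_j(u)+\delta\quad\text{for }j\ne1. \label{eq:pivot}
\end{equation}
By \eqref{eq:dens} and \eqref{eq:pivot}, there is a $\Lambda>g_1(T)>2$ such that $\Gamma(h_0\I_{(T,\infty)})$ and $\Gamma\I_{(T,T+1]}$ both vanish outside $(2,\Lambda]$. The function $\varphi\coloneqq\Gamma\I_{(0,1]}=\sum_j\phi_j\I_{I_j}$ vanishes outside $(1,2]$.

Let $J\coloneqq g_1^{-1}((\Lambda,2\Lambda])$, a bounded subinterval of $(T,\infty)$. Define a function $k$, equal to zero outside $J$, by
\[
\phi_1k(u)=-\varphi\big(g_1(u)/\Lambda\big)-\sum_{j\ne1}\phi_j\,k\big(g_j^{-1}(g_1(u))\big)\qquad(u\in J).
\]
By \eqref{eq:pivot} and $p_j\le1$, the arguments of $k$ on the right are at least $u+\delta$. The formula therefore determines $k$ from right to left in finitely many steps of length $\delta$, and $k$ is bounded and Borel. By construction,
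\[
(\Gamma k)(z)=-\varphi(z/\Lambda)\qquad(\Lambda<z\le2\Lambda).
\]
By \eqref{eq:pivot}, $\Gamma k$ vanishes outside $\bigcup_jg_j(J)\subseteq(2,2\Lambda]$.

Now set
\[
h\coloneqq h_0\I_{(T,\infty)}+\epsilon\big(\I_{(0,1]}+k\big)+\zeta\,\I_{(T,T+1]}.
\]
The density $h_0$ has a positive lower bound on $J$, and $\int_T^\infty h_0<1$. So for small $\epsilon>0$, the sum of the first two terms is nonnegative and has integral less than $1$. Choose $\zeta>0$ to make $h$ a probability density. Then $h$ is bounded and equals $h_0$ outside a bounded set. Its law is admissible, with $H(1)=\epsilon$.

The function $f_0\coloneqq\Gamma h$ is bounded and vanishes outside $(1,2\Lambda]$. It equals $\epsilon\varphi$ on $(1,2]$ and $\epsilon\Gamma k$ on $(\Lambda,2\Lambda]$. Therefore
\begin{equation}
f_0(z)+f_0(\Lambda z)=0\qquad(1<z\le2). \label{eq:cancel}
\end{equation}
Consider the disjoint intervals $\Lambda^{-n}I_j\subseteq(0,1]$ for $n\ge2$, and give $\Lambda^{-n}I_j$ the coefficient $\phi_j$. The series in Part 2 of Lemma~\ref{lem:red} is then
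\[
f(z)=\sum_{n\ge2}f_0(\Lambda^nz).
\]
Since $\Lambda^2>2\Lambda$, at most two terms are nonzero at any point. Hence $f$ is bounded, and it vanishes outside $(0,2/\Lambda]\subseteq(0,1]$. On $\Lambda^{-n}(1,2]$, only the terms $n$ and $n+1$ can be nonzero, and they cancel by \eqref{eq:cancel}. Part 2 of Lemma~\ref{lem:red} now applies. The atoms $\Lambda^{-n}(a_j+p_j)$ accumulate only at $0$, so they can be listed as a decreasing sequence.
\end{proof}

\end{appendices}

\end{document}
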